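\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\shc}{shc}

\begin{document}

\title{Limits of Differentially Private Multi-Block Aggregation via Reconfigurable Intelligent Surface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning with a reconfigurable intelligent surface (RIS), a gradient occupies several communication blocks, each limited by its weakest device. Suppose this device can deliver only a fraction $\rho\in(0,1)$ of the received power that differential privacy permits. The design of Yang, Zhou, Wu, and Shi then has $1/\rho$ times the mean squared error of a trusted server's Gaussian mechanism, and artificial noise does not help it. We study how far this factor can be lowered with the same channel uses, power, and phase-only RIS. Our setting is one aggregation round with a single-antenna server, independent Gaussian gradients, and average power constraints. We prove a lower bound for every channel realization that covers nonlinear encoders of the local gradients, arbitrary decoders, and additive Gaussian artificial noise. We also construct a linear scheme that codes across blocks. For Rayleigh fading, a fixed RIS, a fixed even number of blocks, and a number of devices tending to infinity, the optimal factor without artificial noise is $2/(1+\sqrt{\rho(2-\rho)})$. This is exact for linear encoders. For nonlinear encoders it holds up to an explicit correction, which vanishes as the per-round privacy loss and the relative influence of one record tend to zero. We obtain the corresponding formula for every artificial noise budget, and it tends to one as the budget grows.
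\end{abstract}

\section{Introduction}\label{I}
Federated learning (FL) trains a model on data that stay at the edge devices. Over-the-air computation (AirComp) makes its uplink efficient by letting the channel add the local gradients \cite{Zhu}. The receiver noise that corrupts this sum also hides individual records. An over-the-air system can therefore provide differential privacy (DP) against the edge server with little or no artificial noise \cite{Seif,Koda,LiuSimeone}.

Yang, Zhou, Wu, and Shi \cite{Yang} extended this approach to gradients that span several communication blocks, with a reconfigurable intelligent surface (RIS) tuned in every block. Each block carries its own segment of the gradient, and all devices align their signals to a common amplitude. For this uniform-forcing design, they showed that the optimal artificial noise is zero. The optimal received power in a block is the smaller of a privacy limit and the power that the weakest device can deliver. The RIS raises the second quantity, but the error still grows without bound as that quantity decreases.

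Later work has adapted the receive scaling online \cite{Kalarde} and examined whether artificial noise is needed when the server has several antennas \cite{LiuYanZhang,Liang}. Without privacy constraints, weak devices can be handled by truncated channel inversion \cite{Zhu}, by error-optimal power control \cite{Cao,LiuZang}, or by letting devices transmit in their good slots \cite{Jeon,Tang}. Lower bounds for general schemes are known for estimation over a Gaussian multiple-access channel without privacy \cite{Lee}, and for private FL without a channel \cite{Auddy}. We are not aware of a converse that gives the exact joint cost of privacy, weak devices, and limited bandwidth.

These three constraints interact. A device can avoid a bad block by moving its signal into other blocks. Its signal then differs from those of the other devices, so the server sees a component that reveals private information but is useless for computing the sum. In this paper we quantify this effect. All results concern one round with a single-antenna server, independent Gaussian gradients, and average power constraints. Errors are measured relative to the Gaussian mechanism of a trusted server, and $\rho$ is the ratio of the weakest device's deliverable power to the privacy limit. Our contributions are the following.
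\begin{itemize}
\item On the theoretical side, we prove a lower bound on the error for every channel realization. It allows arbitrary encoders of the local gradients, biased nonlinear decoders, and additive Gaussian artificial noise with any covariance.
\item On the design side, we construct an unbiased linear scheme for an even number of blocks. If no device is weak in two blocks, it lowers the error from $1/\rho$ to $2/(1+\sqrt{\rho(2-\rho)})\le2$ without artificial noise. If the optimized bottlenecks of the blocks are also equal, no unbiased linear scheme does better.
\item On the system side, we treat Rayleigh fading with a fixed RIS, a fixed even number of blocks, and $K\to\infty$ devices. For each limiting $\rho\in(0,1)$ and each artificial noise budget, the bounds meet for linear encoders with arbitrary decoders. For nonlinear encoders they meet up to an explicit correction. The optimum for linear encoders strictly decreases with the budget, so artificial noise is useful even with one receive antenna.
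\end{itemize}

We use several known ideas. The loss $n/(n-d)$ caused by erasing one of the $n$ vectors of an equal-norm tight frame in dimension $d$ is classical \cite{Goyal,Holmes}, and it is the origin of our constant two. Our precoder uses the spike and Fourier bases \cite{Donoho}. Null-space artificial noise comes from \cite{Goel}, and noise that cancels across devices was used for private AirComp in \cite{Liao}. Creating diversity in a static channel follows \cite{Viswanath}. The converse combines a Chapman--Robbins comparison \cite{Chapman}, the Hoeffding decomposition \cite{Hoeffding}, and a resolvent trace of the kind used in \cite{BSS}.

Section \ref{II} sets up the model, and Section \ref{III} states the lower bound. Section \ref{IV} develops the scheme and its optimality under fading. Section \ref{V} evaluates the formulas, and Section \ref{VI} concludes.

\emph{Notations}: We write $[n]=\{1,\ldots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We set $\shc(x)=\sinh(x)/x$. Linear means linear over the reals.

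\section{System Model}\label{II}
We take the channel model of \cite{Yang} and enlarge the class of transmission schemes.

\subsection{Distributed Federated Learning}
Each of $K$ devices holds $D$ records, whose gradients have norm at most $\gamma$. In a given round, device $k$ computes the sum $\bm s_k\in\mathbb R^d$ of its gradients, and the server forms an estimate $\hat{\bm s}$ of $\bm s=\sum_k\bm s_k$. Replacing one record moves $\bm s_k$ by at most $2\gamma$. The non-vanishing term in the convergence bound of \cite[Theorem 1]{Yang} is a weighted sum, over the rounds, of $\E\|\hat{\bm s}-\bm s\|^2$. We study this quantity for one round.

\subsection{Channel Model}
A round consists of $I$ blocks of $e$ complex channel uses, with $d=Ie$. In block $i$ the single-antenna server receives
\begin{equation}
\bm r(i)=\sum_{k=1}^K h_k(i)\bm x_k(i)+\bm w(i),
\end{equation}
where the $\bm w(i)\sim\mathcal{CN}(\bm0,N_0\bm I_e)$ are independent and
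\begin{equation}
h_k(i)=h_k^d(i)+\bm m^T(i)\bm\Theta(i)\bm h_k^r(i).
\end{equation}
Here $h_k^d(i)$, $\bm h_k^r(i)$, and $\bm m(i)$ are the direct, device--RIS, and RIS--server channels. The $N\times N$ matrix $\bm\Theta(i)$ is diagonal with entries of modulus one. As in \cite{Yang}, all channels of the round are known in advance.

\subsection{Model Aggregation and Differential Privacy}
A \emph{scheme} is chosen from the channels alone. It consists of the matrices $\bm\Theta(i)$, a measurable decoder $(\bm r(i))_{i\in[I]}\mapsto\hat{\bm s}$, and transmit signals
\begin{equation}
\bm x_k(i)=\bm\varphi_{k,i}(\bm s_k)+\bm n_k(i).
\end{equation}
The encoders $\bm\varphi_{k,i}:\mathbb R^d\to\mathbb C^e$ are arbitrary measurable maps. The artificial noise vectors $\bm n_k(i)$ have zero-mean, jointly Gaussian real and imaginary parts, and are independent of the gradients and the receiver noise. There is no feedback within the round.

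Let $\bm\Phi_k(\bm s_k)\in\mathbb R^{2d}$ collect the real and imaginary parts of $h_k(i)\bm\varphi_{k,i}(\bm s_k)$, $i\in[I]$. Given the gradients, the server observes a Gaussian vector with mean $\sum_k\bm\Phi_k(\bm s_k)$ and a fixed covariance $\bm\Sigma$.

\begin{definition}
Given $\mu>0$, $P_0>0$, and $\nu\ge0$, a scheme is \emph{admissible} if, for all $k$, all $i$, and all $\bm u,\bm u'\in\mathbb R^d$ with $\|\bm u-\bm u'\|\le2\gamma$,
\begin{align}
\|\bm\Sigma^{-1/2}(\bm\Phi_k(\bm u)-\bm\Phi_k(\bm u'))\|&\le\mu,\label{privacy}\\
\E\|\bm x_k(i)\|^2&\le P_0,\label{power}\\
\sum_{i=1}^I\E\Big\|\sum_{k=1}^K h_k(i)\bm n_k(i)\Big\|^2&\le\nu dN_0.\label{budget}
\end{align}
\end{definition}

Condition (\ref{privacy}) says exactly that the round satisfies $\mu$-Gaussian DP for this adjacency \cite{Dong}. For a Gaussian observation, every $(\epsilon,\delta)$-DP requirement with $0<\delta<1$ is equivalent to (\ref{privacy}) for a suitable $\mu$ \cite{Balle}. The privacy constraint of \cite[Theorem 2]{Yang} bounds the sum of $\mu^2/2$ over the rounds. The budget $\nu$ limits the ratio of received artificial noise to receiver noise. When $\nu=0$, privacy comes from the channel alone.

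From now on, we rescale the signals and gradients so that
\begin{equation}
N_0=2,\qquad 2\gamma=\mu.
\end{equation}
The Gaussian mechanism of a trusted server then has unit variance per coordinate. We measure accuracy by
\begin{equation}
\Err=\frac1d\,\E\|\hat{\bm s}-\bm s\|^2 .
\end{equation}
For given channels, $\Err^*$ is the infimum of $\Err$ over all admissible schemes. We write $\Err^{\rm lin}$ for the infimum over those with linear encoders and any decoder.

\subsection{Assumptions}
\begin{assumption}\label{A1}
(Gradients) The vectors $\bm s_k\sim\mathcal N(\bm0,\tau\bm I_d)$, $\tau>0$, are independent of one another, of the channels, and of the noise.
\end{assumption}

The expectations in (\ref{power}) and in $\Err$ are over the gradients and the noise, whereas (\ref{privacy}) is a worst-case condition. The ratio $\mu^2/\tau$ compares the squared influence of one record with the variance of a gradient coordinate.

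\emph{Remark 1} (Gradient model): Assumption \ref{A1} is an idealization, since a sum of bounded gradients is bounded. In \cite{Yang}, power is computed from a worst-case bound on the energy of a gradient segment. We use the mean energy $e\tau$ instead, for their design as well as ours. Our scheme is unbiased and private for all gradient values, and its power analysis needs only $\E[\bm s_k\bm s_k^T]\preceq\tau\bm I_d$.

The next assumption is used only in Theorem \ref{T3}.

\begin{assumption}\label{A2}
(Rayleigh fading) There are constants $b_0,\ldots,b_N>0$ such that, for $\bm\Theta(i)={\rm diag}(v_1,\ldots,v_N)$,
\begin{equation}
h_k(i)=b_0\xi_{k,0}(i)+\sum_{n=1}^N b_n\xi_{k,n}(i)v_n .
\end{equation}
The vectors $(\xi_{k,n}(i))_{i\in[I]}$ are independent and identically distributed over $(k,n)$. They are circularly symmetric Gaussian with unit-variance entries. Their correlation across blocks is arbitrary. We put $\Omega=\sum_{n=0}^Nb_n^2$.
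\end{assumption}
This describes a fixed RIS--server link and Rayleigh links from the devices. It includes both independent blocks and a static channel.

\section{Performance Analysis}\label{III}
In this section, we express the error of uniform forcing in our units and then bound the error of all admissible schemes.

\subsection{The Uniform-Forcing Baseline}
Put $P=P_0/(e\tau)$ and $p_k(i)=P|h_k(i)|^2$. For $m\in[K]$, let $p_{(m)}(i)$ be the $m$-th smallest of $p_1(i),\ldots,p_K(i)$, and define
\begin{equation}
\rho_m(i)=\max_{\bm\Theta(i)}p_{(m)}(i),\qquad
\bar\rho_m=\frac1I\sum_{i=1}^I\rho_m(i).
\end{equation}
In \cite{Yang}, the $i$-th segment of every gradient arrives with amplitude $\sqrt{\eta(i)}$, and the server rescales the real part of $\bm r(i)$. Power requires $\eta(i)\le\rho_1(i)$, and privacy requires an error variance of at least one. With globally optimal phase shifts, the best error is therefore
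\begin{equation}
\Err^{\rm UF}=\frac1I\sum_{i=1}^I\frac1{\min\{1,\rho_1(i)\}}.\label{UF}
\end{equation}
It is attained without artificial noise, in agreement with \cite[Theorem 3]{Yang}.

\subsection{Lower Bound}
Let $\Lambda=2(1+\nu)$. For $0\le\rho\le1$, define
\begin{equation}
\psi=\arcsin\frac1{\sqrt\Lambda}-\arcsin\sqrt{\frac\rho\Lambda}
=\int_{\sqrt\rho}^1\frac{dx}{\sqrt{\Lambda-x^2}}\label{psi}
\end{equation}
and
\begin{equation}
\Gamma_\nu(\rho)=\frac1{\cos^2\psi}
=\frac{\Lambda^2}{\big(\sqrt\rho+\sqrt{(\Lambda-1)(\Lambda-\rho)}\big)^2}.\label{Gamma}
\end{equation}
Set $\Gamma_\nu(\rho)=1$ for $\rho>1$. In particular, for $\rho\le 1$,
\begin{equation}
\Gamma_0(\rho)=\frac2{1+\sqrt{\rho(2-\rho)}},\qquad
\Gamma_\nu(0)=1+\frac1{1+2\nu}.
\end{equation}
By (\ref{psi}), $\Gamma_\nu$ is continuous. For each $\rho<1$, it decreases strictly to one as $\nu\to\infty$. We also need the constants
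\begin{align}
\chi&=\shc\Big(\frac{\mu^2}{4\tau}\Big),\\
\omega_m^2&=\shc\Big(\frac{\mu^2}4\Big)-1+\frac{1+1/\tau}{m}\shc\Big(\frac{\mu^2}4+\frac{\mu^2}{4\tau}\Big).
\end{align}

\begin{theorem}\label{T1}
Under Assumption \ref{A1}, the following hold for every channel realization, every $m\in[K]$, and every admissible scheme.
\begin{itemize}
\item[(a)] For arbitrary encoders and an arbitrary decoder,
\begin{equation}
\Err\ge\frac{\Gamma_\nu(\chi\bar\rho_m)}{1+4\omega_m^2}.
\end{equation}
\item[(b)] For linear encoders and an arbitrary decoder,
\begin{equation}
\Err\ge\frac{\Gamma_\nu(\bar\rho_m)}{1+4(1+1/\tau)/m}.
\end{equation}
\item[(c)] If the encoders and decoder are linear, and $\hat{\bm s}$ is unbiased for all gradient values, then $\Err\ge\Gamma_\nu(\bar\rho_1)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{AppA}.
\end{proof}

The parameter $m$ appears because a general decoder may ignore a few weak devices or give them special treatment. Theorem \ref{T1} shows that this brings little once every block has many weak devices. None of the constants depends on the dimension $d$.

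\emph{Remark 2} (Faster reconfiguration): Theorem \ref{T1} assumes no relation between the channels of different blocks. It therefore also covers an RIS that switches within a block, even at every symbol, provided the energy limit is divided equally among sub-blocks of equal length. Such a division changes neither $P$ nor $\bar\rho_m$.

\section{A Cross-Block Aggregation Framework}\label{IV}
In this section, we construct a scheme with error $\Gamma_\nu$ and show that the RIS can create the channel conditions it needs.

\subsection{Co-Design of Precoders and Artificial Noise}
Uniform forcing places the gradient in only $d$ of the $2d$ real dimensions. We use the remaining dimensions to route each device around its weak blocks.

Let $I=2J$. Arrange $\bm s_k$ as a matrix $\bm S_k\in\mathbb C^{J\times e}$, with two real coordinates in each entry. With $\bm F$ the unitary $J\times J$ discrete Fourier matrix, put
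\begin{equation}
\bm A=\frac1{\sqrt2}\begin{bmatrix}\bm I_J\\ \bm F\end{bmatrix},\qquad
\bm A_\perp=\frac1{\sqrt2}\begin{bmatrix}\bm I_J\\ -\bm F\end{bmatrix}.
\end{equation}
The matrix $[\bm A,\bm A_\perp]$ is unitary. Device $k$ chooses $\bm x_k(i)$ so that $h_k(i)\bm x_k^T(i)$ is row $i$ of
\begin{equation}
\kappa(\bm A+\bm A_\perp\bm Z_k)\bm S_k+\bm A_\perp\bm\Xi_k,\label{precoder}
\end{equation}
and stays silent if that row vanishes. Here $\kappa>0$ is a common scale, $\bm Z_k\in\mathbb C^{J\times J}$ moves energy between blocks, and $\bm\Xi_k$ is artificial noise. Let $\bm R$ and $\bm W$ have rows $\bm r^T(i)$ and $\bm w^T(i)$. The server computes
\begin{equation}
\kappa^{-1}\bm A^H\bm R=\sum_k\bm S_k+\kappa^{-1}\bm A^H\bm W.\label{decoder}
\end{equation}
Both $\bm Z_k$ and $\bm\Xi_k$ cancel in (\ref{decoder}). A curious server can also inspect $\bm A_\perp^H\bm R$, which contains $\sum_k\bm Z_k\bm S_k$. The artificial noise masks this component.

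We call block $i$ \emph{weak} for device $k$ if $p_k(i)<8$.

\begin{theorem}\label{T2}
Let Assumption \ref{A1} hold and let $I$ be even. Fix phase shifts for which at least $\nu/\tau$ devices have no weak block. Then (\ref{precoder})--(\ref{decoder}) can be made an admissible, linear, unbiased scheme with the following error.
\begin{itemize}
\item[(a)] Suppose every device has at most one weak block, and $p_k(i)\ge\rho$ for all $k,i$, where $\rho\in[0,1]$. Then $\Err=\Gamma_\nu(\rho)$.
\item[(b)] Suppose every device has at most $q$ weak blocks, and $\vartheta=q/\sqrt{2I}\le1/2$. Then
\begin{equation}
\Err=1+\frac{1+\vartheta}{(1-\vartheta)(1+2\nu)}.\label{multi}
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{AppB}.
\end{proof}

If part (a) applies with $\rho=\bar\rho_1$, then Theorem \ref{T1}(c) shows that the scheme is exactly optimal among unbiased linear schemes, at finite $K$. The error in (\ref{decoder}) is isotropic Gaussian and independent of the gradients. Hence the convergence bound of \cite[Theorem 1]{Yang} applies, with the noise term of the round multiplied by $\Err/\Err^{\rm UF}$.

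\subsection{Design of Phase Shifts and Optimality under Fading}
The phase shifts have two tasks. They should nearly maximize the weakest gain in each block, and they should make different devices weak in different blocks. Under Rayleigh fading both can be achieved together, even if the channel is static. Define
\begin{equation}
\hat\rho_K=\frac{P\,\Omega N\ln K}{2K}.
\end{equation}

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold. Fix $N\ge1$, an even $I$, the fading parameters, and $\mu,\tau,\nu$. Let $K\to\infty$, with $P$ varying so that $\hat\rho_K\to\rho\in[0,1)$. Below, $o(1)$ tends to zero in probability over the channels.
\begin{itemize}
\item[(a)] \emph{Uniform forcing}: $\Err^{\rm UF}=(1+o(1))/\hat\rho_K$.
\item[(b)] \emph{Lower bounds}: $\Err^{\rm lin}\ge\Gamma_\nu(\rho)-o(1)$, and
\begin{equation}
\Err^*\ge\frac{\Gamma_\nu(\chi\rho)}{4\shc(\mu^2/4)-3}-o(1).\label{general}
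\end{equation}
\item[(c)] \emph{Matching scheme}: If $P/\sqrt K\to\infty$, which is automatic for $\rho>0$, then
\begin{equation}
\Err^*\le\Err^{\rm lin}\le\Gamma_\nu(\rho)+o(1).
\end{equation}
\item[(d)] \emph{Lower power}: Suppose the blocks are independent, $P=K^a$ with $0<a<1$, and $\vartheta=\lfloor1/a\rfloor/\sqrt{2I}\le1/2$. Then $\Err^{\rm lin}$ is at most (\ref{multi}) with probability tending to one.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{AppC}.
\end{proof}

For $\rho>0$, parts (b) and (c) give $\Err^{\rm lin}\to\Gamma_\nu(\rho)$. The bound (\ref{general}) for nonlinear encoders approaches the same value as $\mu$ and $\mu^2/\tau$ tend to zero, because
\begin{equation*}
4\shc(\mu^2/4)-3=1+O(\mu^4),\qquad \chi=1+O(\mu^4/\tau^2).
\end{equation*}

\subsection{Discussion}
Take $P=K^a$ with $1/2<a<1$, so that $\rho=0$. The error of uniform forcing grows like $K^{1-a}/\ln K$. With channel noise as the only protection, the best linear encoders have error tending to two throughout this range. Neither raising $a$ within the range nor enlarging the fixed RIS changes this limit. Artificial noise lowers it to $1+1/(1+2\nu)$. With many independent blocks, part (d) extends these conclusions approximately to smaller $a$.

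The gain is not available from biased power control of the kind studied in \cite{Zhu,Cao,LiuZang}. Suppose the $i$-th segment of device $k$ arrives in block $i$ with real amplitude $c_k$, where $c_k^2\le p_k(i)$, and the server multiplies the real part by $u$. The error per coordinate is at least
\begin{align*}
u^2+\tau\sum_k(1-uc_k)^2
&\ge u^2+m\tau\big(1-|u|\sqrt{\rho_m(i)}\big)_+^2\\
&\ge\Big(\rho_m(i)+\frac1{m\tau}\Big)^{-1},
\end{align*}
by the Cauchy--Schwarz inequality. In the setting of Theorem \ref{T3} with $\rho>0$, Lemma \ref{L2} gives $\rho_m(i)\to\rho$ for each fixed $m$. These methods therefore have error at least $1/\rho-o(1)$.

\section{Numerical Results}\label{V}
Table \ref{tab} evaluates the limits in Theorem \ref{T3}. Its entries come from the closed forms and are not simulations at finite $K$.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c||c|c|c|c|}
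\hline
$\rho$ & Uniform forcing & $\nu=0$ & $\nu=1$ & $\nu=10$\\
\hline
$0.5$ & $2$ & $1.072$ & $1.027$ & $1.004$\\
$0.1$ & $10$ & $1.393$ & $1.146$ & $1.022$\\
$0.01$ & $100$ & $1.753$ & $1.263$ & $1.038$\\
$\to0$ & $\infty$ & $2$ & $1.333$ & $1.048$\\
\hline
\end{tabular}
\caption{Limiting error of uniform forcing and optimal limiting error $\Gamma_\nu(\rho)$ of linear encoders.}
\label{tab}
\end{table}

At $\rho=0.1$, coding across blocks reduces the error by a factor of about seven without artificial noise. The denominator in (\ref{general}) is about $1.042$ at $\mu=1$ and $1.003$ at $\mu=0.5$. Moreover, $\chi<1.001$ whenever $\mu^2/\tau\le1/4$. In this range, nonlinear encoders can improve the entries by at most a few percent.

\section{Conclusions}\label{VI}
We studied one round of private RIS-assisted aggregation with Gaussian gradients and average power constraints. Under Rayleigh fading with a fixed RIS, an even number of blocks, and many devices, the error $1/\rho$ of uniform forcing can be reduced to $\Gamma_\nu(\rho)$. Linear encoders cannot do better with any decoder, and nonlinear encoders are limited by (\ref{general}). We have not determined the exact nonlinear optimum at fixed $\mu$. The lower bounds also do not cover feedback, non-Gaussian local randomization, or coding across learning rounds.

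\appendices
\section{Proof of Theorem \ref{T1}}\label{AppA}
We first prove a matrix inequality and then show that every admissible scheme satisfies its hypothesis.

\subsection{A Matrix Inequality}
\begin{lemma}\label{L1}
Let $\bm\Sigma\succeq\bm I_{2d}$ satisfy $\Tr\bm\Sigma\le\Lambda d$, and let $\bm f_j$ be the columns of $\bm\Sigma^{1/2}$. Let $\bm U\in\mathbb R^{d\times2d}$, let $\bm H\succeq\bm0$ be $d\times d$, and let $\omega,r_j\ge0$ with $\sum_jr_j^2\le\rho d$. Suppose that
\begin{equation}
\|\bm y\|\le\|\bm U^T\bm y-\bm f_j\|+\omega\sqrt{\bm y^T\bm H\bm y}+r_j\label{key}
\end{equation}
for all $j\in[2d]$ and $\bm y\in\mathbb R^d$. Then
\begin{equation*}
\Tr(\bm U\bm U^T+\bm H)\ge\frac{d\,\Gamma_\nu(\rho)}{1+4\omega^2}.
\end{equation*}
\end{lemma}
\begin{proof}
Fix $\alpha\in(0,1)$ and put
\begin{equation}
\beta=\Lambda+\frac{\alpha\rho}{1-\alpha}\ge2.\label{beta}
\end{equation}
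Two applications of Cauchy--Schwarz to (\ref{key}) give
\begin{equation*}
\|\bm y\|^2\le\frac{1+4\omega^2}{\alpha}\Big(\|\bm U^T\bm y-\bm f_j\|^2+\frac{\bm y^T\bm H\bm y}4\Big)+\frac{r_j^2}{1-\alpha}.
\end{equation*}
Let $\lambda_0=\alpha/(1+4\omega^2)$ and $0<\lambda<\lambda_0$. Put $\bm G=\bm U\bm U^T$ and $\bm C=\bm G+\bm H/4-\lambda\bm I_d$. Multiplying by $\lambda_0\le\alpha$, we obtain
\begin{equation*}
\bm y^T\bm C\bm y-2\bm y^T\bm U\bm f_j+\Sigma_{jj}+\frac{\alpha r_j^2}{1-\alpha}\ge(\lambda_0-\lambda)\|\bm y\|^2 .
\end{equation*}
Letting $\|\bm y\|\to\infty$ shows that $\bm C\succ\bm0$. The choice $\bm y=\bm C^{-1}\bm U\bm f_j$ then gives
\begin{equation*}
\bm f_j^T\bm U^T\bm C^{-1}\bm U\bm f_j\le\Sigma_{jj}+\frac{\alpha r_j^2}{1-\alpha}.
\end{equation*}
We sum over $j$ and use $\sum_j\bm f_j\bm f_j^T=\bm\Sigma\succeq\bm I_{2d}$ to get
\begin{equation}
\Tr(\bm C^{-1}\bm G)\le\beta d.\label{resolvent}
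\end{equation}

Let $g_l,h_l\ge0$ be the diagonal entries of $\bm G,\bm H$ in an orthonormal eigenbasis of $\bm C$. Put $t_l=g_l/(g_l+h_l/4-\lambda)\ge0$. Then (\ref{resolvent}) reads $\sum_lt_l\le\beta d$. We claim that
\begin{equation}
g_l+h_l\ge\lambda\frac{\beta^2-t_l}{(\beta-1)^2}.\label{scalar}
\end{equation}
If $t_l\le4/3$, the definition of $t_l$ gives $g_l+h_l\ge4\lambda$. This proves (\ref{scalar}), since $\beta^2/(\beta-1)^2\le4$. If $t_l>4/3$, then
\begin{equation*}
\lambda t_l=(t_l-1)g_l+t_lh_l/4\le(t_l-1)(g_l+h_l).
\end{equation*}
In this case (\ref{scalar}) follows from the identity
\begin{equation*}
t(\beta-1)^2-(t-1)(\beta^2-t)=(t-\beta)^2.
\end{equation*}
Summing (\ref{scalar}) over $l$ and letting $\lambda\uparrow\lambda_0$ yields
\begin{equation}
\Tr(\bm G+\bm H)\ge\frac d{1+4\omega^2}\cdot\frac{\alpha\beta}{\beta-1}.
\end{equation}

It remains to choose $\alpha$. If $\rho=0$ or $\rho\ge1$, let $\alpha\uparrow1$. If $0<\rho<1$, put $a=\sqrt{1-\rho/\Lambda}$ and $b=\sqrt{\rho(1-1/\Lambda)}$. Then $a>b>0$ and $(a-b)/\sqrt\Lambda=\sin\psi$. Choose $\alpha$ in (\ref{beta}) so that $\beta=\Lambda a/(a-b)$. We find
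\begin{align*}
\frac{\beta-1}{\alpha\beta}
&=\Big(1-\frac1\beta\Big)\Big(1+\frac\rho{\beta-\Lambda}\Big)
=1-\frac{a^2}\beta+\frac{b^2}{\beta-\Lambda}\\
&=1-\frac{(a-b)^2}\Lambda=\cos^2\psi.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Part (a)}
We may assume $\Err<\infty$. The receiver noise gives $\bm\Sigma\succeq\bm I_{2d}$, and (\ref{budget}) gives $\Tr\bm\Sigma\le\Lambda d$. Put $\bm\Psi_k=\bm\Sigma^{-1/2}\bm\Phi_k$. After whitening, the server observes $\sum_k\bm\Psi_k(\bm s_k)+\bm w$, where $\bm w\sim\mathcal N(\bm0,\bm I_{2d})$ is independent of the gradients. The error $\bm\varepsilon=\hat{\bm s}-\bm s$ is a function of $(\bm s_1,\ldots,\bm s_K,\bm w)$. Define
\begin{equation*}
\bm U=\E[\bm\varepsilon\bm w^T],\qquad
\bm H=\E[(\bm\varepsilon-\bm U\bm w)(\bm\varepsilon-\bm U\bm w)^T].
\end{equation*}
Then $d\,\Err=\Tr(\bm U\bm U^T+\bm H)$. We verify (\ref{key}) in three steps.

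\emph{Step 1 (Two indistinguishable shifts)}: Fix a unit vector $\bm y$ and a device $k$. Put $\bm a=\mu\bm y/2$ and
\begin{equation*}
\bm\delta(\bm u)=\bm\Psi_k(\bm u+\bm a)-\bm\Psi_k(\bm u-\bm a).
\end{equation*}
By (\ref{privacy}), $\|\bm\delta(\bm u)\|\le\mu$ for all $\bm u$. Consider the two substitutions
\begin{equation}
(\bm s_k,\bm w)\mapsto\big(\bm s_k\pm\bm a,\ \bm w\mp\bm\delta(\bm s_k)/2\big).\label{shift}
\end{equation}
They produce the same observation, and hence the same estimate. Thus $\bm y^T\bm\varepsilon$ is larger by exactly $\mu$ under the lower signs than under the upper signs.

Write
\begin{align*}
g_{\bm b}(\bm w)&=\exp(\bm b^T\bm w-\|\bm b\|^2/2),\\
\pi_\pm(\bm u)&=\exp\big(\pm\bm a^T\bm u/\tau-\|\bm a\|^2/(2\tau)\big).
\end{align*}
Relative to the law of $(\bm s_k,\bm w)$, the two shifted pairs in (\ref{shift}) have densities
\begin{equation*}
L_\pm=\pi_\pm(\bm s_k)\,g_{\mp\bm\delta(\bm s_k\mp\bm a)/2}(\bm w).
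\end{equation*}
We have $\E[g_{\bm b}g_{\bm b'}]=\exp(\bm b^T\bm b')$. Likewise, $\E\pi_\pm^2=\exp(\mu^2/(4\tau))$ and $\E[\pi_+\pi_-]=\exp(-\mu^2/(4\tau))$. Put $c=\mu^2(1+1/\tau)/4$. Conditioning on $\bm s_k$ and using $\|\bm\delta\|\le\mu$, we obtain $\E L_\pm^2\le\exp(c)$ and $\E[L_+L_-]\ge\exp(-c)$. Therefore $Q_k=(L_--L_+)/\mu$ satisfies
\begin{equation}
\E[Q_k\,\bm y^T\bm\varepsilon]=1,\qquad \E Q_k^2\le(1+1/\tau)\shc(c).\label{Q}
\end{equation}
The expectations involving $\bm\varepsilon$ exist by Cauchy--Schwarz.

\emph{Step 2 (The linear part)}: A change of variable in $\bm s_k$ gives
\begin{equation*}
\E[Q_k\mid\bm w]=\frac1\mu\E_{\bm s_k}\big[g_{\bm\delta(\bm s_k)/2}(\bm w)-g_{-\bm\delta(\bm s_k)/2}(\bm w)\big].
\end{equation*}
For fixed $\bm\delta$, the function $g_{\bm\delta/2}-g_{-\bm\delta/2}$ has second moment $4\sinh(\|\bm\delta\|^2/4)$. Its orthogonal projection onto the linear functions of $\bm w$ is $\bm\delta^T\bm w$. The remainder has second moment $4\sinh(\|\bm\delta\|^2/4)-\|\bm\delta\|^2$, which increases with $\|\bm\delta\|$. We can therefore write
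\begin{equation}
Q_k=\bm z_k^T\bm w+T_k(\bm w)+V_k,\label{decomp}
\end{equation}
where $\bm z_k=\E\bm\delta(\bm s_k)/\mu$ and $V_k=Q_k-\E[Q_k\mid\bm w]$. The function $T_k$ is orthogonal to all linear functions of $\bm w$. By Jensen's inequality,
\begin{equation}
\|\bm z_k\|\le1,\qquad \E T_k^2\le\shc(\mu^2/4)-1.\label{T}
\end{equation}
Also $\E V_k^2\le\E Q_k^2$. Given $\bm w$, the variables $V_1,\ldots,V_K$ are independent with mean zero. They are thus orthogonal to one another and to every square-integrable function of $\bm w$.

Let $\Phi_{k,j}$ be the $j$-th coordinate of $\bm\Phi_k(\bm s_k)$. Since $\bm f_j^T\bm\Psi_k(\bm s_k)=\Phi_{k,j}$, we have $\bm f_j^T\bm z_k=\E[\Phi_{k,j}(\pi_+-\pi_-)]/\mu$. Cauchy--Schwarz gives
\begin{equation}
(\bm f_j^T\bm z_k)^2\le\frac\chi\tau\,\E\Phi_{k,j}^2.\label{row}
\end{equation}

\emph{Step 3 (Averaging over weak devices)}: Let coordinate $j$ belong to block $i$, and let $\mathcal K_i$ consist of $m$ devices with the smallest $p_k(i)$. Define
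\begin{equation*}
r_j^2=\frac\chi{m\tau}\sum_{k\in\mathcal K_i}\E\Phi_{k,j}^2 ,
\end{equation*}
which does not depend on $\bm y$. The artificial noise is centered and independent of the gradients. Hence, by (\ref{power}), the received signal energy of a device $k\in\mathcal K_i$ in block $i$ is at most $|h_k(i)|^2P_0\le e\tau\rho_m(i)$. It follows that $\sum_jr_j^2\le\chi\bar\rho_md$.

Let $\bar{\bm z},\bar T,\bar V$ be the averages of $\bm z_k,T_k,V_k$ over $\mathcal K_i$. By (\ref{Q}), (\ref{T}), (\ref{row}), and orthogonality,
\begin{equation*}
\|\bar{\bm z}\|\le1,\qquad|\bm f_j^T\bar{\bm z}|\le r_j,\qquad\E(\bar T+\bar V)^2\le\omega_m^2 .
\end{equation*}
Moreover, $\bar T+\bar V$ is orthogonal to the coordinates of $\bm w$. Averaging the identity in (\ref{Q}) and using (\ref{decomp}), we get
\begin{align*}
1&=\bar{\bm z}^T\bm U^T\bm y+\E\big[(\bar T+\bar V)\,\bm y^T(\bm\varepsilon-\bm U\bm w)\big]\\
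&\le\bar{\bm z}^T\bm U^T\bm y+\omega_m\sqrt{\bm y^T\bm H\bm y}.
\end{align*}
For a general $\bm y\ne\bm0$, apply this to $\bm y/\|\bm y\|$, multiply by $\|\bm y\|$, and use
\begin{equation}
\bar{\bm z}^T\bm U^T\bm y\le\|\bm U^T\bm y-\bm f_j\|+r_j.\label{last}
\end{equation}
This proves (\ref{key}) with $\omega=\omega_m$, the case $\bm y=\bm0$ being trivial. Lemma \ref{L1} with $\rho=\chi\bar\rho_m$ gives part (a).

\subsection{Proof of Parts (b) and (c)}
For linear encoders, (\ref{privacy}) says that $\|\bm\Psi_k\|\le1$. The proof of part (a) is then valid with any $\mu'>0$ in place of $\mu$, and with $\tau$ unchanged. Letting $\mu'\downarrow0$ gives part (b).

In part (c), let $\bm U$ be the decoder applied to the whitened observation. Unbiasedness gives $\bm U\bm\Psi_k=\bm I_d$ for all $k$, so $d\,\Err=\Tr(\bm U\bm U^T)$. For a coordinate $j$, let $k$ be the weakest device in its block and put $r_j^2=\E\Phi_{k,j}^2/\tau=\|\bm\Psi_k^T\bm f_j\|^2$. Then $\sum_jr_j^2\le\bar\rho_1d$. For $\bm y\neq\bm0$, the vector $\bar{\bm z}=\bm\Psi_k\bm y/\|\bm y\|$ satisfies $\|\bar{\bm z}\|\le1$, $|\bm f_j^T\bar{\bm z}|\le r_j$, and $\bar{\bm z}^T\bm U^T\bm y=\|\bm y\|$. By (\ref{last}), Lemma \ref{L1} applies with $\bm H=\bm0$ and $\omega=0$. \qed

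\section{Proof of Theorem \ref{T2}}\label{AppB}
In each case we will choose the matrices $\bm Z_k$ and a number $z$ with $\|\bm Z_k\|\le z\le\sqrt3$ for all $k$. We then set
\begin{equation}
\kappa^{-2}=1+\frac{z^2}{\Lambda-1}.\label{kappa}
\end{equation}
By (\ref{decoder}), the scheme is unbiased and $\Err=\kappa^{-2}$.

\emph{Artificial noise}: Let $K_0\ge\nu/\tau$ be the number of devices with no weak block. These devices use $\bm Z_k=\bm0$. If $\nu>0$, they draw the entries of $\bm\Xi_k$ independently from $\mathcal{CN}(0,4\nu/K_0)$. In all other cases $\bm\Xi_k=\bm0$. The received artificial noise has energy $4\nu Je=\nu dN_0$, so (\ref{budget}) holds.

\emph{Privacy}: The total noise has variance one per real dimension in the range of $\bm A$. In the range of $\bm A_\perp$ its variance is $1+2\nu=\Lambda-1$, and the two components are independent. If $\bm S_k$ changes by $\bm\Delta$, the squared whitened change of the mean is
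\begin{equation*}
\kappa^2\Big(\|\bm\Delta\|_F^2+\frac{\|\bm Z_k\bm\Delta\|_F^2}{\Lambda-1}\Big)\le\|\bm\Delta\|_F^2 .
\end{equation*}
Since $2\gamma=\mu$, this proves (\ref{privacy}).

\emph{Power}: Let $\bm a_i$ be row $i$ of $\sqrt2\bm A$, a unit row vector. Row $i$ of $\sqrt2\bm A_\perp$ is $\sigma_i\bm a_i$ with $\sigma_i\in\{1,-1\}$. The entries of $\bm S_k$ are uncorrelated with second moment $2\tau$. For a device without artificial noise, (\ref{power}) therefore holds if
\begin{equation}
\kappa^2\|\bm a_i(\bm I_J+\sigma_i\bm Z_k)\|^2\le p_k(i).\label{demand}
\end{equation}
The left side is at most $(1+\sqrt3)^2<8$. For a device that sends artificial noise, the corresponding demand is $\kappa^2+2\nu/(\tau K_0)\le3$. Only the weak blocks remain to be checked.

\emph{Part (a)}: Take $\psi$ from (\ref{psi}) and put $z=\sqrt{\Lambda-1}\tan\psi$. Then $0\le z\le1$ and $\kappa=\cos\psi$. A device with weak block $i$ uses $\bm Z_k=-\sigma_iz\,\bm a_i^H\bm a_i$. In that block, the left side of (\ref{demand}) is $\kappa^2(1-z)^2$, and
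\begin{align*}
\kappa(1-z)&=\cos\psi-\sqrt{\Lambda-1}\sin\psi\\
&=\sqrt\Lambda\sin\Big(\arcsin\frac1{\sqrt\Lambda}-\psi\Big)=\sqrt\rho .
\end{align*}
Thus (\ref{demand}) holds, and $\Err=\kappa^{-2}=\Gamma_\nu(\rho)$.

\emph{Part (b)}: For a device with weak blocks, let $\bm B$ and $\bm B_\perp$ consist of the corresponding rows of $\bm A$ and $\bm A_\perp$. Then
\begin{equation*}
\bm B\bm B^H=\tfrac12(\bm I+\bm E),\qquad\bm B_\perp\bm B_\perp^H=\tfrac12(\bm I-\bm E).
\end{equation*}
Here $\bm E$ has zero diagonal blocks, and its off-diagonal blocks are a submatrix $\bm F_0$ of $\bm F$ and its adjoint. The numbers of rows and columns of $\bm F_0$ add up to at most $q$, and its entries have modulus $J^{-1/2}$. Hence $\|\bm E\|\le\|\bm F_0\|_F\le q/(2\sqrt J)=\vartheta$. Set
\begin{equation*}
\bm Z_k=-\bm B_\perp^H(\bm B_\perp\bm B_\perp^H)^{-1}\bm B .
\end{equation*}
Then $\bm B+\bm B_\perp\bm Z_k=\bm0$, so the device is silent in its weak blocks. We may take $z^2=(1+\vartheta)/(1-\vartheta)\le3$, and (\ref{kappa}) becomes (\ref{multi}). \qed

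\section{Proof of Theorem \ref{T3}}\label{AppC}
By absorbing $\Omega$ into $P$, we may assume $\Omega=1$. We call $|h_k(i)|^2$ a gain. For a fixed block and configuration, the $K$ gains are independent exponential variables of mean one. The abbreviation w.h.p.\ means with probability tending to one.

\begin{lemma}\label{L2}
Under Assumption \ref{A2} with $\Omega=1$, the following hold for fixed $N\ge1$ and $I$.
\begin{itemize}
\item[(i)] For fixed $m$ and $i$, $\rho_m(i)/\hat\rho_K\to1$ in probability.
\item[(ii)] Fix $0<c<N/2$ and an integer $K_0\ge0$, and let $t'=t'(K)>0$ satisfy $Kt'^2\to0$. Then w.h.p.\ there are configurations for the $I$ blocks such that every gain is at least $c\ln K/K$, no device has two gains below $t'$, and devices $1,\ldots,K_0$ have none below $t'$.
\end{itemize}
\end{lemma}
\begin{proof}
Throughout, $t=c\ln K/K$. The $M$-grid consists of the $M^N$ configurations whose entries are $M$-th roots of unity.

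\emph{Upper bound in (i)}: Take $c>N/2$ and $M=\lceil\sqrt K\ln K\rceil$. At a grid point, the probability that fewer than $m$ gains are at most $t$ is bounded by
\begin{equation*}
\sum_{l=0}^{m-1}(Kt)^l\exp(-t(K-l))=K^{-c+o(1)}.
\end{equation*}
Since $M^N=K^{N/2+o(1)}$, w.h.p.\ this happens at no grid point. Also, w.h.p.\ $|\xi_{k,n}(i)|\le\sqrt{2\ln K}$ for all $k,n$. Moving a configuration to its nearest grid point then changes each $|h_k(i)|$ by $O(\sqrt{\ln K}/M)=o(\sqrt t)$. Thus, w.h.p., the $m$-th smallest gain is at most $(1+o(1))t$ for every configuration. Now let $c\downarrow N/2$.

\emph{A two-point estimate}: For the rest of the proof, take $0<c<N/2$ and $c/N<\zeta<1/2$. Let $M$ be a multiple of $2I$ of order $K^\zeta$. Let $\mathcal V_i$ consist of the $M^N/(2I)$ grid points whose first phase lies in $[2\pi(i-1)/I,\,(2i-1)\pi/I)$.

Consider the channels of one device under configurations $\bm v$ and $\bm v'$, in the same block or in different blocks. Put $u_0=1$ and $u_n=v_n\overline{v_n'}$. Their correlation coefficient $r$ satisfies $|r|\le|\sum_nb_n^2u_n|$. Hence, for every $n\in[N]$,
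\begin{equation*}
1-|r|^2\ge\sum_{l<l'}b_l^2b_{l'}^2|u_l-u_{l'}|^2\ge b_0^2b_n^2|v_n-v_n'|^2.
\end{equation*}
Their joint density is at most $1/(\pi^2(1-|r|^2))$. The probability that both gains are below $x$ is therefore at most $x^2/(1-|r|^2)$. This is $O(M^2x^2)$ for distinct grid points. It is $O(x^2)$ for $\bm v\in\mathcal V_i$ and $\bm v'\in\mathcal V_{i'}$ with $i\ne i'$, because their first phases are at least $\pi/I$ apart.

\emph{Lower bound in (i)}: Call $\bm v\in\mathcal V_i$ good if all its gains in block $i$ are at least $t$, and let $X_i$ count the good points. Each point is good with probability $K^{-c}$, so $\E X_i=|\mathcal V_i|K^{-c}\to\infty$. Two distinct points are both good with probability at most
\begin{equation*}
\big(\exp(-2t)+O(M^2t^2)\big)^K=(1+o(1))K^{-2c},
\end{equation*}
since $KM^2t^2\to0$. Chebyshev's inequality gives $X_i\ge\E X_i/2$ w.h.p. In particular, $\rho_m(i)\ge\rho_1(i)\ge Pt$ w.h.p. Letting $c\uparrow N/2$ completes (i).

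\emph{Part (ii)}: Call a tuple in $\mathcal V_1\times\cdots\times\mathcal V_I$ good if all its entries are good. W.h.p.\ there are at least $2^{-I}\prod_i\E X_i$ good tuples. Call a tuple spoiled if some device has two gains below $t'$, or if one of the first $K_0$ devices has a gain below $t'$.

Fix a tuple. By the Bonferroni inequality and the two-point estimate, a given device has all $I$ gains at least $t$ with probability at most $1-It+O(t^2)$. Take a union bound over the device that spoils the tuple, and use the independence of the other $K-1$ devices. The tuple is both good and spoiled with probability at most
\begin{equation*}
\big(O(Kt'^2)+K_0It'\big)\big(1-It+O(t^2)\big)^{K-1}=o(K^{-cI}).
\end{equation*}
The expected number of such tuples is thus $o(\prod_i\E X_i)$. By Markov's inequality, w.h.p.\ some good tuple is not spoiled.
\end{proof}

Part (a) of Theorem \ref{T3} follows from (\ref{UF}) and Lemma \ref{L2}(i), since $\rho<1$.

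For part (b), Lemma \ref{L2}(i) gives $\bar\rho_m\to\rho$ in probability for every fixed $m$. Apply Theorem \ref{T1}(a) and (b), use the continuity of $\Gamma_\nu$, and then let $m\to\infty$.

For part (c), apply Lemma \ref{L2}(ii) with $t'=8/P$ and $K_0=\lceil\nu/\tau\rceil$. W.h.p.\ the hypotheses of Theorem \ref{T2}(a) hold with lower bound $\min\{1,2c\hat\rho_K/N\}$ on all $p_k(i)$. Hence $\Err^{\rm lin}\le\Gamma_\nu(2c\rho/N)+o(1)$. Let $c\uparrow N/2$.

For part (d), use any configurations chosen independently of the channels, and put $q=\lfloor1/a\rfloor$. The blocks are weak for a given device independently, each with probability at most $8K^{-a}$. The probability that some device has more than $q$ weak blocks is $O(K^{1-a(q+1)})=o(1)$. W.h.p.\ the first $\lceil\nu/\tau\rceil$ devices have no weak block. Theorem \ref{T2}(b) now applies. \qed

\end{document}
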